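# On the optimality of the recession condition for semicoercive variational hemivariational inequalities with oscillating laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goeleven and Théra gave a solvability condition for semicoercive variational hemivariational inequalities in terms of a recession function $\{J^o\}_\infty$. We ask whether a larger function would do. We work in $H^1(\Omega)$, with continuous odd laws which repeat a fixed profile with a smooth concave wavelength $g(t)=o(t)$. If $g(t)=O(t/(\log t)^\gamma)$ for some $\gamma>0$, then $\{J^o\}_\infty$ is the largest lower semicontinuous, positively homogeneous functional for which their theorem holds. The counterexamples have an open set of unsolvable loads. If no such $\gamma$ exists, the larger recession function of the energy gives approximate solvability, under a unique continuation hypothesis which the counterexamples also satisfy. For $g(t)\asymp t/(\log t)^\gamma$ and $0<\gamma\le1$, the least kernel dimension of such a counterexample to the energy condition is of exact order $1/\gamma$.

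**Keywords:** variational hemivariational inequalities, recession function, Landesman–Lazer condition, monotone operator, nonexistence.

## 1. Introduction

Semicoercive hemivariational inequalities describe structures which obey a nonmonotone law and are free to move rigidly. They are solvable only for suitable loads. Panagiotopoulos [14] gave conditions of Landesman–Lazer type. Goeleven and Théra [11] gave a general condition which allows a nonsymmetric form and an additional convex term. Related sufficient conditions are found in [1], [6], [9].

For symmetric forms one can use the energy instead [4], [10]. The oscillations of the law then average out, as in the potential Landesman–Lazer conditions of [7], [16]. Oscillating terms at a simple eigenvalue are treated by degree theory in [12]. Averaging can fail without symmetry: Ortega, Serra and Tarallo [13], following examples of Ortega and of Alonso, constructed forcings of mean zero for which the damped pendulum has no periodic solution. Those examples concern a periodic law. Our purpose is to determine the best possible recession condition for periodic laws and for laws whose wavelength grows.

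Let $\Omega$ be a bounded Lipschitz domain and $V=H^1(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. By *data* we mean a triple $(a,\Phi,f)$, with $f\in V^*$, such that:

$(\mathcal H_1)$ $a(u,v)=\langle Au,v\rangle$ is bilinear and continuous, and $a(u,u)\ge c\|u\|^2$ on $N^\perp$, where $c>0$ and $N:=\operatorname{Ker}(A+A^*)$;

$(\mathcal H_2)$ $\dim N<\infty$;

$(\mathcal H_3)$ $\Phi:V\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $\Phi(0)=0$.

We denote by $P$ and $Q$ the orthogonal projections onto $N$ and $N^\perp$. The potential $j(t)=\int_0^t\beta$ is fixed, and we assume throughout:

$(\mathcal H_4)$ $\beta$ is continuous and odd, and $\beta(t)=b(\phi(t))$ for large $t>0$. The profile $b$ is continuous, $1$-periodic and nonconstant. Moreover $\phi'=1/g$, where $g\in C^2(0,\infty)$ is positive and concave, and $g(t)=o(t)$ at infinity.

Thus $g$ is nondecreasing, $g(t)/t$ is nonincreasing, and $0\le g'(t)\le g(t)/t$. We put $b_*=\min b$ and $\bar b=\int_0^1b$.

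Problem $(\mathcal P)$ is to find $u\in V$ with $\Phi(u)<\infty$ and
$$a(u,v-u)+\int_\Omega\beta(u)(v-u)+\Phi(v)-\Phi(u)\ge\langle f,v-u\rangle\qquad\forall v\in V.$$
Let $\Sigma=\Sigma(a,\Phi)\subset V^*$ be the set of loads for which it is solvable. We use the recession functions $\Phi_\infty(w)=\lim_{t\to\infty}\Phi(tw)/t$ and
$$\{J^o\}_\infty(w)=\liminf_{t\to\infty,\ v\to w\text{ in }V}\int_\Omega\beta(tv)v,\qquad J_\infty(w)=\bar b\int_\Omega|w|.$$
By Lemma 1 below, $J_\infty$ is the recession function of the energy $\int_\Omega j(u)$. For $\mathcal R:V\to\mathbb R$, consider the condition

$(\mathcal C_{\mathcal R})$ $\quad\mathcal R(w)+\Phi_\infty(w)>\langle f,w\rangle$ for all $w\in N\setminus\{0\}$.

We shall also use the unique continuation hypothesis

$(\mathcal U)$ every $w\in N\setminus\{0\}$ with $\Phi_\infty(w)<\infty$ is nonzero almost everywhere.

**Definition 1** *A lower semicontinuous, positively homogeneous functional $\mathcal R:V\to\mathbb R$ is a* criterion *if $f\in\Sigma$ for all data satisfying $(\mathcal C_{\mathcal R})$. It is a* weak criterion *if $f\in\overline\Sigma$ for all data satisfying $(\mathcal C_{\mathcal R})$ and $(\mathcal U)$.*

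Every criterion is a weak criterion. Recession functions are lower semicontinuous and positively homogeneous [4], so Theorem 1 of [11] says that $\{J^o\}_\infty$ is a criterion. We show that the largest weak criterion depends on the condition

$(\mathcal L_\gamma)$ $\quad g(t)=O\big(t(\log t)^{-\gamma}\big)$ as $t\to\infty$.

If $(\mathcal L_\gamma)$ holds for some $\gamma>0$, no weak criterion exceeds $\{J^o\}_\infty$ at any point (Section 2). This covers the laws $\sin t^\alpha$, $0<\alpha\le1$, and $\sin((\log t)^{1+\gamma})$. Otherwise, as for $\sin(\log t\,\log\log t)$, the largest weak criterion is $J_\infty$ (Section 3).

We first compute $\{J^o\}_\infty$. Write $Z(w)=\{\nabla w=0\}$.

**Lemma 1** *(i) As $t\to\infty$, $\phi(t+\zeta g(t))-\phi(t)\to\zeta$, uniformly for bounded $\zeta$.*

*(ii) $j(t)/|t|\to\bar b$ as $|t|\to\infty$.*

*(iii) If $t_l\to\infty$ and $v_l\to w$ in $V$, then $\beta(t_lv_l)\to\bar b\operatorname{sgn}w$ weakly-star in $L^\infty(\Omega\setminus Z(w))$.*

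**Proof.** (i) Since $g'\to0$, we have $g(t+\zeta g(t))/g(t)\to1$ uniformly for bounded $\zeta$.

(ii) Let $b_1$ be a periodic primitive of $b-\bar b$. Then $\beta-\bar b=g\,(b_1\circ\phi)'$ for large $t$, and integration by parts gives $j(t)-\bar bt=O(g(t))$.

(iii) The functions $j(t_lv_l)/t_l$ tend to $\bar b|w|$ in $L^2$, and their gradients are $\beta(t_lv_l)\nabla v_l$. Hence every weak-star cluster point $\chi$ of $\beta(t_lv_l)$ satisfies $\chi\nabla w=\bar b\operatorname{sgn}(w)\nabla w$. □

Call $w$ *terraced* if $w\ne0$ a.e. and $Z(w)$ is, up to a null set, a nonempty finite union of open balls with disjoint closures in $\Omega$. Put
$$F(w)=\bar b\int_{\Omega\setminus Z(w)}|w|+b_*\int_{Z(w)}|w|.$$

**Lemma 2** *(i) If $|Z(w)|>0$, there are terraced $w_l\to w$ with $F(w_l)\to F(w)$.*

*(ii) $\{J^o\}_\infty=F$.*

**Proof.** (i) Let $Z=Z(w)$ and $\eta>0$. The theorems of Lebesgue and Vitali give finitely many disjoint balls $B\subset\Omega$ which cover $Z$ up to measure $\eta$ and satisfy
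$$\int_B|\nabla w|^2\le\eta|B|,\qquad |B\setminus Z|\le\eta|B|.$$
On each $B$, subtract $h_B(w-w_B)$ from $w$. Here $w_B$ is the mean over $B$, and $h_B$ is a standard cutoff equal to $1$ on the concentric ball $(1-\tau)B$. By Poincaré's inequality, the total change has squared norm at most $C\tau^{-2}\eta$. The union $Z'$ of the smaller balls satisfies $|Z'\triangle Z|\le C(\tau+\eta)$.

Now add $\lambda\operatorname{dist}(\cdot,Z')+\lambda'$. The result is terraced if first $\lambda$, and then $\lambda'$, avoids a countable set. Take $\tau$ small, and then $\eta,\lambda,\lambda'$ small.

(ii) Lemma 1(iii) off $Z(w)$ and Fatou's lemma on $Z(w)$ give $\{J^o\}_\infty(w)\ge F(w)$, with equality if $|Z(w)|=0$.

Let $w$ be terraced. Add to it multiples, of size $O(g(t)/t)$, of fixed cutoffs which equal $1$ on one ball and $0$ on the others. By Lemma 1(i) we can obtain in this way $v_t\to w$ with $\beta(tv_t)=b_*\operatorname{sgn}w$ on $Z(w)$. So equality holds for terraced $w$. The general case follows from (i) and lower semicontinuity. □

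## 2. Necessary conditions on a criterion

**Proposition 1** *Let $\mathcal R$ be lower semicontinuous and positively homogeneous, and suppose that it exceeds $J_\infty$ at some point. Then there are data with $\dim N=1$ which satisfy $(\mathcal U)$ and $(\mathcal C_{\mathcal R})$, while $f\notin\overline\Sigma$.*

**Proof.** Adding a small affine function, we find $w$ in the open set $\{\mathcal R>J_\infty\}$ with $w\neq0$ and $\nabla w\ne0$ a.e. Take $N=\mathbb Rw$, $a(u,v)=(Qu,Qv)$, and $J_\infty(w)<\langle f,w\rangle<\mathcal R(w)$. Let $\Phi(tw)=-T\min(t,T)$ for $t\ge0$, and $\Phi=+\infty$ elsewhere. Then $(\mathcal U)$ and $(\mathcal C_{\mathcal R})$ hold. A solution $tw$ for a load $\tilde f$ satisfies
$$\int_\Omega\beta(tw)w-T\,1_{\{t<T\}}\ge\langle\tilde f,w\rangle .$$
By Lemma 1(iii), this is impossible if $T$ is large and $\tilde f$ is close to $f$. □

To go below $J_\infty$, we cut the flat parts of a terraced function into rings of cells. A ring with a symmetric coupling resists with a mean force close to $\bar b$. With a one-sided coupling, the force is close to $b_*$. This is a discrete relative of the drift of the damped pendulum [13].

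For $\chi\in\mathbb R^n$, let $\bar\chi$ be the mean of its coordinates. Let $Y_n=\{\zeta\in\mathbb R^n:\bar\zeta=0\}$ and $\mathbf 1=(1,\dots,1)$. Define the cyclic shift $S$ and $\zeta^0\in Y_n$ by
$$(S\zeta)_i=\zeta_{i-1},\qquad \zeta^0_i=\frac{n+1}{2n}-\frac in .$$
Since $(I-S)\zeta\cdot\zeta=\frac12|\zeta-S\zeta|^2$, there is $c_n>0$ such that
$$(I-\rho S)\zeta\cdot\zeta\ge c_n|\zeta|^2\qquad(\zeta\in Y_n,\ 0\le\rho\le1).\tag{1}$$

**Lemma 3** *Given $\varepsilon>0$, there is $n=n(b,\varepsilon)$ with the following property. Suppose that $\alpha\in\mathbb R$, $\zeta\in Y_n$, $|\chi_i-b(\alpha+\zeta_i)|\le\varepsilon$ for all $i$, and*
$$\sqrt n\,(I-\rho S)(\zeta-\zeta^0)=\bar\chi\mathbf 1-\chi.\tag{2}$$
*Then $\bar\chi\ge\bar b-2\varepsilon$ if $\rho=0$, and $\bar\chi\le b_*+2\varepsilon$ if $\rho=1$.*

**Proof.** If $\rho=0$, then $\zeta_i=\zeta_i^0+O(n^{-1/2})$. Hence $\frac1n\sum b(\alpha+\zeta_i)\to\bar b$ uniformly as $n\to\infty$.

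If $\rho=1$, put $\zeta_0:=\zeta_n+1$. Then (2) reads
$$\zeta_i-\zeta_{i-1}+\frac1n=\frac{\bar\chi-\chi_i}{\sqrt n}\qquad(1\le i\le n),$$
so all the steps are $O(n^{-1/2})$. Choose $y\in[\zeta_n,\zeta_0)$ with $b(\alpha+y)=b_*$, and then $i$ with $\zeta_i\le y<\zeta_{i-1}$. For this $i$,
$$\bar\chi<\chi_i+n^{-1/2}\le b_*+\varepsilon+o(1).\qquad\square$$

The coupling has to weaken as the wavelength grows. This destroys monotonicity, which we shall restore by adding a convex function. A Lipschitz convex function has finite total curvature on each ray. We therefore use the one-sided coupling only in a thin tube whose direction keeps changing.

Let $k\ge1$, $m\ge2k+3$ and $0<\kappa<1$. There exist $\nu\in\mathbb R^k$ and $c>0$ with $\max_i\operatorname{dist}(l\nu_i,\mathbb Z)\ge c\,l^{-1/k}$ for all integers $l\ge1$ [15, Chapter II]. Embed $\mathbb C^{k+1}$ isometrically in $Y_m$, and let $\omega(s)$ be a small multiple of $(e^{2\pi \mathrm is},e^{2\pi \mathrm i\nu_1s},\dots,e^{2\pi \mathrm i\nu_ks})$. Comparing $|s-\tau|$ with the nearest integer, we obtain, with a new $c>0$,
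$$|\omega|,\,|\omega'|\le\kappa/10,\qquad|\omega(s)-\omega(\tau)|\ge c|s-\tau|^{-1/k}\quad\text{if }|s-\tau|\ge1.\tag{3}$$
For $t\in\mathbb R^m$ with $r:=\bar t>0$, put $s=\log r$ and $y=t/r-\mathbf 1$. If $s\ge1$, put also
$$\delta=y-\omega(s)\in Y_m,\qquad\delta^*=\max_q\delta_q,\qquad\theta=\theta(s)=s^{-2/k}.$$
The tube is $\mathcal T=\{t:s\ge1,\ \delta^*\le2\theta\}$. On it $|\delta|\le C\theta$, because $\bar\delta=0$.

**Lemma 4** *There are $c>0$ and a convex function $\psi$ on $\{r>0\}$ such that:*

*(i) the subgradients of $\psi$ are bounded on $\{t\in[0,\infty)^m:r\ge1\}$;*

*(ii) if $\hat t\in\mathcal T$ and $\hat s=s(\hat t)$ is large, then $\psi(t)-c\,\theta(\hat s)^2e^{-\hat s}|t|^2$ is convex near $\hat t$.*

**Proof.** For $\tau\ge1$, set
$$\Pi(t,\tau)=|y-\omega(\tau)|^2+\theta(\tau)^2e^{(\tau-s)/2},\qquad\psi_\tau(t)=r\big(2|y|^2-\Pi(t,\tau)\big).$$
Up to a linear function of $t$, we have $\psi_\tau=r|y|^2-\theta(\tau)^2e^{\tau/2}\sqrt r$. Its second derivative along a line is
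$$2r|\dot y|^2+\tfrac14\theta(\tau)^2e^{(\tau-s)/2}\,\dot r^2/r.\tag{4}$$
Thus $\psi=\sup_{\tau\ge1}\psi_\tau$ is convex, and $\psi_1\le\psi\le2r|y|^2$. On the ball of radius $r/2$ about a point of the set in (i), this gives $|\psi|\le Cr$. Assertion (i) follows.

For (ii), take a ball about $\hat t$ on which $|s-\hat s|\le1$ and $|y-\omega(\hat s)|\le C\theta(\hat s)$. There $\Pi(t,\hat s)\le C\theta(\hat s)^2$. If $\Pi(t,\tau)\le\Pi(t,\hat s)$ at some point of this ball, then
$$\theta(\tau)^2e^{(\tau-\hat s)/2}\le C\theta(\hat s)^2,\qquad|\omega(\tau)-\omega(\hat s)|\le C\hat s^{-2/k}.$$
For large $\hat s$, the first inequality gives $\tau\le2\hat s$. The second and (3) then give $|\tau-\hat s|<1$. So on this ball $\psi=\sup_{|\tau-\hat s|<1}\psi_\tau$. For these $\tau$, the expression (4) is at least $2c\,\theta(\hat s)^2e^{-\hat s}|\dot t|^2$, since $\dot t=r\dot y+\dot r(\mathbf 1+y)$. □

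**Theorem 1** *Assume $(\mathcal L_\gamma)$ with $\gamma>0$. Let $\mathcal R:V\to\mathbb R$ be lower semicontinuous and positively homogeneous, with $\mathcal R(w_1)>\{J^o\}_\infty(w_1)$ for some $w_1$. Then there are data which satisfy $(\mathcal U)$ and $(\mathcal C_{\mathcal R})$, while $f\notin\overline\Sigma$. They can be chosen with*
$$\dim N\le C(1+1/\gamma),$$
*where $C$ depends only on $b$, $\mathcal R$ and $w_1$.*

**Proof.** If $|Z(w_1)|=0$, Proposition 1 applies. Otherwise Lemma 2 gives a terraced $w$ and a number $\sigma$ with $F(w)<\sigma<\mathcal R(w)$. Let $Z$ be the union of the balls of $w$.

Part 1. *The cells.* Choose $\varepsilon>0$ with
$$7\varepsilon<\bar b-b_*,\qquad F(w)+4\varepsilon\int_Z|w|<\sigma .$$
Let $n$ be given by Lemma 3 and let $k=\lceil10/\gamma\rceil$. Let $m$ be the larger of $2k+3$ and the number of balls.

Up to null sets, slice the balls into open sets $\Omega_1,\dots,\Omega_m$, and slice each $\Omega_q$ into $n$ open sets $\Omega_{qi}$ of equal measure. On $\Omega_q$ the function $w$ is a constant $c_q\ne0$. Put
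$$\mu_q=|c_q||\Omega_q|,\qquad g_q(t)=g(|c_q|t)/|c_q|.$$
Choose $h_{qi}\in C_c^\infty(\Omega_{qi})$ with $0\le h_{qi}\le1$ and $h_{qi}=1$ outside a fraction $\varepsilon'$ of $\Omega_{qi}$, where
$$2\|\beta\|_\infty\varepsilon'\le\varepsilon,\qquad\|\beta\|_\infty\varepsilon'\int_Z|w|\le\varepsilon\min_q\mu_q.\tag{5}$$
Let $w_0=w-\sum c_qh_{qi}$ and $X=\mathbb R^m\times(Y_n)^m$. For $x=(t,z)\in X$, with $r=\bar t$, define
$$Ex=rw_0+\sum_{q,i}(t_q+z_{qi})c_qh_{qi},\qquad\Lambda(x)=r\,\bar b\int_{\Omega\setminus Z}|w|+(b_*+4\varepsilon)\sum_q\mu_qt_q .$$
Then $E(\mathbf 1,0)=w$ and $\Lambda(\mathbf 1,0)<\sigma$. Fix $\kappa\in(0,1)$ so small that
$$\Lambda(t,0)<\sigma<\mathcal R(E(t,0))\quad\text{whenever }\max_q|t_q-1|\le\kappa.\tag{6}$$
Let $\omega$ and $\psi$ be as above. The only remaining parameter is a large number $s_0$. The constants below do not depend on it.

Part 2. *A monotone operator.* Let $\Gamma(s)=e^s(\mathbf 1+\omega(s))$; its coordinates are increasing. With $K=|\zeta^0|+\|\beta\|_\infty/c_n+1$, define
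$$D=\{(t,z):\ t_q\ge\Gamma_q(s_0),\ \ t_q\le(1+\kappa)t_{q'},\ \ |z_q|\le Kg_q(t_q)\ \text{ for all }q,q'\}.$$
This set is closed and convex, and contains $x_0=(\Gamma(s_0),0)$. On $D$ we have $s\ge s_0$, $g_q(t_q)\asymp g(r)$ and $g_q'(t_q)\le Cg(r)/r$. Put
$$\zeta_q=z_q/g_q(t_q),\qquad\rho_q=\min\{1,\ (1-\delta_q/\theta)^+,\ (2-\delta^*/\theta)^+\}.$$
Choose a subgradient $\psi'(t)$ at each point, and define $M:D\to X$ by
$$M_{t_q}=s_0^{-1/k}\psi'(t)_q-\frac{\mu_q}{2\sqrt n}\,g_q'(t_q)|\zeta_q|^2,\qquad M_{z_q}=\frac{\mu_q}{\sqrt n}\,(I-\rho_qS)(\zeta_q-\zeta^0).$$
The map $M$ is bounded uniformly in $s_0$, and its $t$-components tend uniformly to $0$ as $s_0\to\infty$.

We claim that $M$ is monotone for large $s_0$. Along a segment in $D$ with constant velocity $\dot x$, the function $M\cdot\dot x$ is the sum of a nondecreasing function and a Lipschitz function. It suffices to show that its derivative is nonnegative a.e. Since $\dot z_q=g_q\dot\zeta_q+g_q'\dot t_q\zeta_q$, the terms containing $\mu_q$ contribute $\mu_q/\sqrt n$ times
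$$-\tfrac12g_q''|\zeta_q|^2\dot t_q^2+g_q(I-\rho_qS)\dot\zeta_q\cdot\dot\zeta_q-\rho_qg_q'\dot t_q\,S\dot\zeta_q\cdot\zeta_q-\dot\rho_q\,S(\zeta_q-\zeta^0)\cdot\dot z_q.\tag{7}$$
Off $\mathcal T$ we have $\rho_q=\dot\rho_q=0$, so (7) is nonnegative.

On $\mathcal T$ we have $|\dot\rho_q|\le C\lambda$, where $\lambda=|\dot t|/(\theta r)$. By (1) and $(\mathcal L_\gamma)$, the expression (7) is at least
$$g(r)\big(c|\dot\zeta_q|^2-C\lambda|\dot\zeta_q|-C\lambda^2\big)\ge-Cg(r)\lambda^2\ge-Cs^{4/k-\gamma}|\dot t|^2/r.$$
By Lemma 4, the term containing $\psi$ contributes at least
$$c\,s_0^{-1/k}\theta^2|\dot t|^2/r\ge c\,s^{-5/k}|\dot t|^2/r .$$
Since $\gamma>9/k$, the claim follows.

For large $s_0$, every point of $D$ has an index $q$ for which one of the following holds:

(A) $\rho_q=1$, and increasing $t_q$ by $1$ preserves the first two constraints in $D$;

(B) $\rho_q=0$, and decreasing $t_q$ by $1$ preserves these two constraints.

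Indeed, if $\delta^*\le\theta$, choose $q$ with $\delta_q\le0$. All coordinates of $t/r$ then lie within $\kappa/9$ of $1$, and (A) holds. If $\delta^*>\theta$, choose $q$ with $\delta_q=\delta^*$. Then $t_q\ge\Gamma_q(s)+r\theta\ge\Gamma_q(s_0)+1$. Also $t_q\ge9r/10$ and $t_{q'}\le t_q+\kappa r/5$ for all $q'$. So (B) holds.

Part 3. *The data.* We represent $M$ by a skew form and a convex function, using the function of Fitzpatrick [8]. Let $M_0=\frac12(M-M(x_0))$, and let $L$ be a uniform bound for $|M_0|$. For $x,p\in X$, put
$$H(x,p)=\sup_{x'\in D}\big[(x-x')\cdot M_0(x')+x'\cdot p\big].$$
This function is convex and lower semicontinuous, and $H(x,p)\ge x_0\cdot p$. Monotonicity gives $H(0,0)\le L|x_0|$, and $H(x,M_0(x))=x\cdot M_0(x)$ for $x\in D$.

Let $\eta=1/s_0$. Fix an injective linear map $E_1:X\to C_c^\infty(\Omega_{11}\setminus\operatorname{supp}h_{11})$. The map $(x,p)\mapsto[x,p]:=Ex+\eta E_1p$ is injective. Let $N$ be its range; then $\dim N=2mn$, which is the asserted bound. If $Pu=[x,p]$ and $Pu'=[x',p']$, set
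$$a(u,u')=(Qu,Qu')+p\cdot x'-x\cdot p',\qquad\langle f,u\rangle=\Lambda(x).$$
For $|p|\le L$, set
$$\Phi([x,p])=H(x,p)+M(x_0)\cdot x+\eta^{-1}\operatorname{dist}(x,D)^2-\text{const},$$
with the constant chosen so that $\Phi(0)=0$. At all other points of $V$, set $\Phi=+\infty$. Since $a(u,u)=\|Qu\|^2$, hypotheses $(\mathcal H_1)$–$(\mathcal H_3)$ hold.

Let $v=[x,p]\ne0$ satisfy $\Phi_\infty(v)<\infty$. Then $p=0$. Since $H(\cdot,0)\ge0$, we also have $\operatorname{dist}(\lambda x,D)=o(\lambda)$ as $\lambda\to\infty$. Hence $x=(t,0)$ with $0<t_q\le(1+\kappa)t_{q'}$ for all $q,q'$. Normalize by $\bar t=1$, so that $|t_q-1|\le\kappa$. Then
$$v=w\Big(1+\sum_{q,i}(t_q-1)h_{qi}\Big)\ne0\quad\text{a.e.},$$
which is $(\mathcal U)$. Moreover $\Phi_\infty(v)\ge M(x_0)\cdot(t,0)$, and the right side tends to $0$ uniformly as $s_0\to\infty$. By (6) and compactness, $(\mathcal C_{\mathcal R})$ holds for large $s_0$.

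Part 4. *An inequality for solutions.* Suppose that $f\in\overline\Sigma$ along a sequence $s_0\to\infty$. Then there are solutions $u=[x,p]$ for loads $\tilde f$ such that
$$|\langle\tilde f-f,[x',p']\rangle|\le\eta(|x'|+|p'|)\qquad\text{for all }x',p'.$$
Define uniformly bounded vectors $G\in X$ by $G\cdot x'=\int_\Omega\beta(u)Ex'-\langle\tilde f,Ex'\rangle$.

Test $(\mathcal P)$ with $[x',p']$, where $x'\in D$ and $p'=M_0(x')$. The properties of $H$ give
$$p\cdot x'-x\cdot p'+H(x',p')-H(x,p)\le2p'\cdot(x'-x).$$
Therefore
$$(M(x')+G)\cdot(x'-x)\ge\eta^{-1}\operatorname{dist}(x,D)^2-C\eta .$$
Let $\hat x=(\hat t,\hat z)$ be the projection of $x$ onto $D$. Taking $x'=\hat x$ gives $|x-\hat x|\le C\eta$. Hence
$$(M(x')+G)\cdot(x'-\hat x)\ge-C\eta\qquad\forall x'\in D.\tag{8}$$

Part 5. *The contradiction.* Pass to a subsequence on which the same alternative, (A) or (B), holds at $\hat x$ with the same $q$. Let $\rho\in\{0,1\}$ be the corresponding value of $\rho_q$. We may also assume that
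$$\frac{\hat z_q}{g_q(\hat t_q)}\to\zeta,\qquad\phi(|c_q|\hat t_q)\to\alpha\pmod 1,\qquad\frac n{\mu_q}\int_\Omega\beta(u)c_qh_{qi}\to\chi_i .$$
Where $h_{qi}=1$ we have $u=c_q(t_q+z_{qi})$. So Lemma 1(i) and (5) give $|\chi_i-b(\alpha+\zeta_i)|\le\varepsilon$.

In (8), change only $\hat z_q$, replacing it by $g_q(\hat t_q)\zeta'$. Divide by $g_q(\hat t_q)\ge g_q(1)$ and pass to the limit:
$$\big[\sqrt n(I-\rho S)(\zeta'-\zeta^0)+\chi\big]\cdot(\zeta'-\zeta)\ge0\qquad(\zeta'\in Y_n,\ |\zeta'|\le K).$$
Replace $\zeta'$ by $\zeta+\lambda(\zeta'-\zeta)$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives the same inequality with $\zeta$ in place of $\zeta'$ inside the square bracket. The choice $\zeta'=\zeta^0$ and (1) then give $|\zeta-\zeta^0|\le\|\beta\|_\infty/c_n$. Thus $|\zeta|<K$, and (2) follows.

Now change only $\hat t_q$, by $+1$ in case (A) and by $-1$ in case (B). Since $|\zeta|<K$, the new point lies in $D$ for large $s_0$. As $M_{t_q}\to0$, (8) gives $\liminf(\pm G_{t_q})\ge0$. On the other hand,
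$$G_{t_q}=\mu_q(\bar\chi-b_*-4\varepsilon)+\frac1m\Big(\int_\Omega\beta(u)w_0-\bar b\int_{\Omega\setminus Z}|w|\Big)+o(1).$$
Off $Z$ we have $w_0=w$ and $u=rw$, with $r\to\infty$. By Lemma 1(iii) and (5), the second term has absolute value at most $\varepsilon\mu_q+o(1)$.

In case (A) we conclude that $\bar\chi\ge b_*+3\varepsilon$. In case (B) we conclude that $\bar\chi\le b_*+5\varepsilon<\bar b-2\varepsilon$. Both conclusions contradict Lemma 3. □

## 3. Sufficient conditions for approximate solvability

At infinity, a maximal monotone operator resembles the subdifferential of the support function of its range (see [3]). We need a quantitative version of this fact at suitably chosen scales.

We use the standard theory of maximal monotone operators [5] and the following theorem of Amann [2]. *Let $\mathcal E\in C^1(\mathbb R^d)$ and $\ell_1<\ell_2$. Suppose that $O=\{\mathcal E<\ell_2\}$ is bounded, that $\{\mathcal E\le\ell_1\}$ lies in a closed ball contained in $O$, and that $\nabla\mathcal E\ne0$ on $\{\ell_1\le\mathcal E\le\ell_2\}$. Then $\deg(\nabla\mathcal E,O,0)=1$.*

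**Theorem 2** *Let the data satisfy $(\mathcal U)$, and let $d=\dim N$. Suppose that $(\mathcal L_\gamma)$ fails for some $\gamma>0$ with $\gamma d<1$. If*
$$\bar b\int_\Omega|w|+\Phi_\infty(w)>\langle f,w\rangle\qquad\forall w\in N\setminus\{0\},$$
*then $f\in\overline\Sigma$.*

**Proof.** By [11] we may assume $d\ge1$. Identify $V^*$ with $V$, and absorb $f$ into $\Phi$, so that $f=0$. Define $B$ by $(Bu,v)=\int_\Omega\beta(u)v$. It is continuous and has relatively compact range. The operator $T=A+\partial\Phi$ is maximal monotone, and on its graph
$$(p-p',u-u')\ge c\|Q(u-u')\|^2.\tag{9}$$
The set $\Sigma$ is the range of $T+B$. Suppose, for a contradiction, that for some $\varepsilon\in(0,1]$
$$\|p+Bu\|\ge\varepsilon\qquad\text{for all }(u,p)\text{ in the graph}.\tag{10}$$

Part 1. *Truncation.* Let $h$ belong to the domain of the conjugate $\Phi^*$, and solve $h\in\lambda u_\lambda+Tu_\lambda$ for $\lambda>0$. Testing with $0$ gives $\lambda\|u_\lambda\|^2\le\Phi^*(h)$. Hence $\lambda u_\lambda\to0$ as $\lambda\downarrow0$, and $h$ lies in the closure of the range of $T$.

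Now $\Phi_\infty$ is the support function of the domain of $\Phi^*$, and the unit sphere of $N$ is compact. So there are $c_0>0$ and finitely many points $(u_i,p_i)$ of the graph of $T$ with
$$\max_i\,(p_i,w)+J_\infty(w)\ge c_0\|w\|\qquad(w\in N).\tag{11}$$
Fix $L>\max_i\|p_i\|+\sup_u\|Bu\|+1$. Let $\tilde T$ be the inverse of the sum of $T^{-1}$ and the normal cone operator of $\{p:\|Pp\|\le L\}$. It is maximal monotone, since the $p_i$ are interior to this cylinder.

The normal cones lie in $N$, so (9) holds for $\tilde T$. The graphs of $T$ and $\tilde T$ agree where $\|Pp\|<L$, and $\|Pp\|=L$ on the rest of the graph of $\tilde T$. Hence (10) also holds for $\tilde T$.

Let $\mathcal G$ be the part of the graph of $\tilde T$ where $\|Qp\|\le L$. Comparison with $(u_1,p_1)$ in (9) gives
$$\|Qu\|\le C\sqrt{1+\|Pu\|}\qquad\text{on }\mathcal G.\tag{12}$$

Part 2. *Choice of a scale.* Let $K_r$ be the closed convex hull of
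$$\{Pp:(u,p)\in\mathcal G,\ \|Pu\|\le r\}.$$
These sets increase with $r$, lie in the ball of radius $L$ in $N$, and contain the $Pp_i$ for large $r$.

Take a sequence $\tau\to\infty$ along which $\Delta:=(\log\tau)^{-\gamma}=o(g(\tau)/\tau)$. All limits below refer to this sequence. Put
$$r_l=\sqrt\tau\,\Delta^{-l},\qquad0\le l\le l_*:=\Big\lfloor\frac{\log\tau}{2\gamma\log\log\tau}\Big\rfloor .$$
Suppose that, for every $l<l_*$, the set $K_{r_{l+1}}$ has a point at distance greater than $\Delta$ from $K_{r_l}$. These $l_*$ points are $\Delta$-separated, so $l_*\le C\Delta^{-d}=C(\log\tau)^{\gamma d}$. This is false for large $\tau$.

Hence there is $R\le\tau$, with $\Delta R\ge\sqrt\tau$, such that $K_R$ lies within distance $\Delta$ of $K:=K_{\Delta R}$. Since $g(t)/t$ is nonincreasing, $\Delta R=o(g(R))$. With $\mu=\sqrt{\Delta R\,g(R)}$, we have
$$\sqrt R\le\Delta R=o(\mu),\qquad\mu=o(g(R)).\tag{13}$$

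Part 3. *Comparison with a gradient.* By (9), the operator $\mu^{-1}P+\tilde T$ has an everywhere defined Lipschitz inverse. For $\xi\in N$ and $h\in N^\perp$, put
$$u=(\mu^{-1}P+\tilde T)^{-1}(\xi/\mu+h),\qquad p=(\xi-Pu)/\mu+h\in\tilde Tu,$$
and $\mathcal F(\xi+h)=p+Bu$. Then $\mathcal F$ is a compact perturbation of the identity, and $\|\mathcal F\|\ge\varepsilon$.

Let $\|\xi\|\le R/2$ and $\|h\|\le L$. Since $\xi=Pu+\mu Pp$, (12) and (13) give
$$\|u-\xi\|=o(g(R))\tag{14}$$
uniformly. In particular $Pp\in K_R$. Let $\pi$ be the projection of $\xi/\mu$ onto $K$. As $Pp$ lies within $\Delta$ of $K$,
$$(\xi-\mu\pi,\,Pp-\pi)\le C\Delta R.$$
For each pair $(u',p')$ used to define $K$, monotonicity, (12) and (13) give $(Pu,Pp-Pp')\ge-C\Delta R$. This inequality extends to the closed convex hull, so
$$(Pu,\,Pp-\pi)\ge-C\Delta R.$$
Subtracting, we obtain $\mu\|Pp-\pi\|^2\le C\Delta R$. Thus, uniformly,
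$$\|Pp-\pi\|=o(1).\tag{15}$$

On $N$, define
$$\mathcal E(\xi)=\max_{k\in K}\Big[(k,\xi)-\frac\mu2\|k\|^2\Big]+\int_\Omega j(\xi).$$
This function is $C^1$, with $\nabla\mathcal E(\xi)=\pi+PB\xi$. By (11) and Lemma 1(ii), there is $C_0\ge c_0$ such that, for all $\xi\in N$,
$$\tfrac12c_0\|\xi\|-o(R)\le\mathcal E(\xi)\le C_0\|\xi\|.$$
Put $\ell_2=c_0R/8$, $r_*=\ell_2/(2C_0)$ and $\ell_1=c_0r_*/4$. For large $\tau$,
$$\{\mathcal E\le\ell_1\}\subset\{\|\xi\|\le r_*\}\subset O:=\{\mathcal E<\ell_2\}.$$
The set $\mathcal A=\{\ell_1\le\mathcal E\le\ell_2\}$ lies in $\{c_1R\le\|\xi\|\le R/2\}$, with a fixed $c_1>0$.

Part 4. *The degree.* Let $\xi\in\mathcal A$ and $\|h\|\le L$. There are two cases.

(a) Suppose $\|Pp\|=L$. By (15), both $P\mathcal F$ and $\nabla\mathcal E$ lie within $L-\frac12$ of $Pp$ for large $\tau$. The segment joining them stays at distance at least $\frac12$ from $0$.

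(b) Suppose $\|Pp\|<L$. We claim that $P\mathcal F-\nabla\mathcal E=o(1)$ uniformly. Here $p\in Tu$, so $\Phi(u)\le(p,u)\le CR$. Any sequence of such points, with $\tau\to\infty$, has a subsequence on which $\xi/R\to w\in N\setminus\{0\}$. By (14), $u/R\to w$, and therefore $\Phi_\infty(w)\le C$. So $w\ne0$ a.e., by $(\mathcal U)$.

On a further subsequence, $\xi/R\to w$ and $(u-\xi)/g(R)\to0$ a.e. At almost every point, $g(|\xi|)/g(R)$ is eventually bounded below by a positive number. Lemma 1(i) gives $\beta(u)-\beta(\xi)\to0$ a.e., whence $Bu-B\xi\to0$. With (15), this proves the claim.

For each $\xi\in\mathcal A$, Schauder's theorem gives $h$ with $\|h\|\le L$ and $h=-QBu$. At this point $Q\mathcal F=0$, so $\|P\mathcal F\|\ge\varepsilon$. In either case, $\|\nabla\mathcal E(\xi)\|\ge\varepsilon/2$ for large $\tau$. Using (a) and (b) again, we see that the segment from $P\mathcal F$ to $\nabla\mathcal E$ avoids $0$ for all $\xi\in\mathcal A$ and all $\|h\|\le L$.

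Consider the homotopy
$$\lambda\mathcal F(\xi+h)+(1-\lambda)(\nabla\mathcal E(\xi)+h),\qquad0\le\lambda\le1,$$
on $O\times\{\|h\|<L\}$. Its $P$-component does not vanish when $\xi\in\partial O$. Its $Q$-component, $h+\lambda QBu$, does not vanish when $\|h\|=L$. The Leray–Schauder degree of $\mathcal F$ therefore equals $\deg(\nabla\mathcal E,O,0)$, which is $1$ by Amann's theorem. This contradicts $\|\mathcal F\|\ge\varepsilon$. □

**Corollary 1** *Assume $(\mathcal H_4)$.*

*(i) If $(\mathcal L_\gamma)$ holds for some $\gamma>0$, the largest criterion and the largest weak criterion both equal*
$$\{J^o\}_\infty(w)=\bar b\int_{\{\nabla w\ne0\}}|w|+b_*\int_{\{\nabla w=0\}}|w|.$$
*In particular, $\lambda\int_\Omega|w|$ is a criterion if and only if $\lambda\le\liminf_{t\to\infty}\beta(t)$.*

*(ii) If $(\mathcal L_\gamma)$ fails for every $\gamma>0$, the largest weak criterion is $J_\infty(w)=\bar b\int_\Omega|w|$.*

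**Proof.** Part (i) follows from [11, Theorem 1], Lemma 2 and Theorem 1. For its last assertion, note that $F(w)\ge b_*\int_\Omega|w|$, with equality at $w=1$. Part (ii) follows from Theorem 2 and Proposition 1. □

**Corollary 2** *Let $g(t)\asymp t(\log t)^{-\gamma}$ with $0<\gamma\le1$. Let $d(\gamma)$ be the least value of $\dim N$ among data which satisfy $(\mathcal U)$ and $(\mathcal C_{J_\infty})$ but have $f\notin\overline\Sigma$. Then*
$$1/\gamma\le d(\gamma)\le C/\gamma,$$
*where $C$ depends only on $b$ and $\Omega$.*

**Proof.** For the upper bound, apply Theorem 1 with $\mathcal R=J_\infty$ and $w_1=1$. If $\gamma\dim N<1$, apply Theorem 2 with a slightly larger exponent. □

**Remark 1** (i) Theorem 2 gives solutions for loads arbitrarily close to $f$. We do not claim solvability at $f$ itself, nor that $(\mathcal U)$ can be omitted.

(ii) The forms in Theorem 1 are not given by differential operators, and $\Phi$ is infinite off $N$. The theorem shows optimality under the hypotheses $(\mathcal H_1)$–$(\mathcal H_3)$ of [11]. Narrower classes of forms, such as the symmetric ones, may admit better conditions.

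## References

1. S. Adly, D. Goeleven and M. Théra, *Recession mappings and noncoercive variational inequalities*, Nonlinear Anal. **26**, pp. 1573–1603, 1996.
2. H. Amann, *A note on degree theory for gradient mappings*, Proc. Amer. Math. Soc. **85**, pp. 591–595, 1982.
3. H. Attouch, Z. Chbani and A. Moudafi, *Recession operators and solvability of variational problems*, preprint, Université de Montpellier, 1993.
4. C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli, *General existence theorems for unilateral problems in continuum mechanics*, Arch. Rational Mech. Anal. **100**, 1988.
5. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
6. G. Dinca, P. D. Panagiotopoulos and G. Pop, *An existence result on noncoercive hemivariational inequalities*, Ann. Fac. Sci. Toulouse (6) **6**, pp. 609–632, 1997.
7. P. Drábek and M. Langerová, *Landesman–Lazer condition revisited: the influence of vanishing and oscillating nonlinearities*, arXiv:1504.06132, 2015.
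8. S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, pp. 59–65, 1988.
9. D. Goeleven, *Noncoercive hemivariational inequality and its applications in nonconvex unilateral mechanics*, Appl. Math. **41**, pp. 203–229, 1996.
10. D. Goeleven, D. Motreanu and P. D. Panagiotopoulos, *Semicoercive variational-hemivariational inequalities*, Appl. Anal. **65**, 1997.
11. D. Goeleven and M. Théra, *Semicoercive variational hemivariational inequalities*, J. Global Optim. **6**, pp. 367–381, 1995.
12. A. M. Krasnosel'skii and J. Mawhin, *The index at infinity for some vector fields with oscillating nonlinearities*, Discrete Contin. Dynam. Systems **6**, 2000.
13. R. Ortega, E. Serra and M. Tarallo, *Non-continuation of the periodic oscillations of a forced pendulum in the presence of friction*, Proc. Amer. Math. Soc. **128**, pp. 2659–2665, 2000.
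14. P. D. Panagiotopoulos, *Coercive and semicoercive hemivariational inequalities*, Nonlinear Anal. **16**, pp. 209–231, 1991.
15. W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Math. **785**, Springer, 1980.
16. P. Tomiczek, *A generalization of the Landesman–Lazer condition*, Electron. J. Differential Equations, No. 4, pp. 1–11, 2001.
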